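# The Regularization Effect of Intersecting 1-Wasserstein Balls: Exact Asymptotics in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimization (DRO) over one small 1-Wasserstein ball penalizes the steepest slope of the cost. Intersections of such balls have been proposed for contextual optimization under covariate shift and for data fusion. We determine what an intersection penalizes.

We assume that the outcome has dimension $d\ge3$, an almost everywhere continuous density, and a finite third moment, and that the cost is Lipschitz and almost everywhere strictly differentiable. The centers estimate the same law, with sampling noise and bias of order at most $N^{-1/d}$ for an effective sample size $N$. The radii are strictly feasible and of that order. For any fixed number of balls and any norm, we identify the exact first-order term of the worst-case cost by a variational formula.

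For two balls with equal radii and equal biases under the $\ell_1$ norm, the formula has a closed form built from a geometric mean of partial derivatives. As the balls approach tangency, it becomes a density-weighted total-variation penalty, which for a linear cost can be $d$ times smaller than the single-ball penalty. For smooth decision problems whose penalty is differentiable at the optimum, we also obtain the exact coefficient of $N^{-2/d}$ in the regret. The results cover kernel and residual-based estimators under covariate shift when their biases are at most of the order above.

## 1. Introduction

Wasserstein DRO is well understood partly because it is equivalent, to first order, to regularization. This equivalence tells the decision maker which decisions a model favors and how much its robustness costs. In this paper, we establish such an equivalence for intersections of 1-Wasserstein balls.

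### 1.1. Background

In contextual optimization, a decision maker observes a covariate $x$ and chooses $z$ to minimize the expectation of $c(z,Y)$ under the conditional law $\mu=\mu_{Y|x}$ of an outcome $Y\in\mathbb R^d$. Under covariate shift, few training covariates may lie near $x$. A kernel estimate $\hat\mu_1$ of $\mu$ is then noisy, while a parametric estimate $\hat\mu_2$ may be biased.

Wang, Chen, and Wang (2024) propose to hedge only against distributions that are close to both estimates. With $M$ estimates, their Intersection Wasserstein-balls DRO (IW-DRO) model minimizes $J_N(c(z,\cdot))$ over $z$, where
$$
J_N(c)=\sup_{\nu\in\mathcal A_{\mathsf{IW}}}\int c\,d\nu,\qquad
\mathcal A_{\mathsf{IW}}=\{\nu:\mathcal W(\nu,\hat\mu_m)\le\varepsilon_m,\ m=1,\dots,M\}. \tag{1}
$$
Here $\mathcal W$ is the 1-Wasserstein distance. Their experiments use two balls, the $\ell_1$ norm, and the calibration
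$$
\varepsilon_1=t(1+\kappa)W_N,\qquad \varepsilon_2=(1-t)(1+\kappa)W_N,\qquad W_N=\mathcal W(\hat\mu_1,\hat\mu_2). \tag{2}
$$
The slack $\kappa$ is at most $0.1$, so the balls barely overlap. Throughout, we take $t\in(0,1)$ and $\kappa>0$ fixed.

### 1.2. Motivation and Contribution

The regret guarantee of Wang et al. (2024) is the guarantee of the smaller ball, and it requires both balls to contain $\mu$. It therefore leaves their central question open: what does intersecting change, compared with using one ball?

The single-ball expansions do not extend directly. If $\mathcal A_{\mathsf{IW}}$ is nonempty, the radii must add up to at least $W_N$. When $d\ge3$, this distance is of the same order as the spacing between sample points. The worst-case distribution can then exploit the random matching between the centers, and it can rearrange that matching to suit the cost. This effect survives in the limit, as the following special case of our results shows.

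**Example 1.** Let the centers be two independent empirical distributions of equal size. Take $c(y)=a^\top y$ on $\mathbb R^d$, the $\ell_1$ norm, and $t=1/2$ in (2). Either ball alone adds $\frac{W_N}2(1+\kappa)\|a\|_\infty$ to the estimated cost. To first order, the intersection adds
$$
\frac{W_N}{2}\ \min_{\Lambda\ge\|a\|_\infty}\Big\{(1+\kappa)\Lambda-\prod_{j=1}^d(\Lambda-|a_j|)^{1/d}\Big\}.
$$
The minimum tends to $\|a\|_1/d$ as $\kappa\downarrow0$. For $d=30$, $\kappa=0.01$, and $a$ a coordinate vector, the intersection adds less than $7\%$ of what either ball adds. For $a=(1,\dots,1)$, it adds the same amount. ∎

Our contributions, all under Assumptions 1 and 2 below, are as follows.

**A limit theorem.** Theorem 1 gives the first-order term of (1) for any fixed number of balls and any norm. The radii must be strictly feasible and of order $N^{-1/d}$. They may be unequal, and so may the biases of the centers.

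**A closed-form regularizer.** Theorem 2 evaluates this term for two equally biased centers under the $\ell_1$ norm, when the radii are equal or the cost is separable and convex. The unknown constant of the random matching problem cancels against the observed distance $W_N$.

**Comparison with single balls.** Consider a smooth convex cost on $\mathbb R^d$ whose slope never attains its Lipschitz constant. Theorem 3 shows that the intersection is strictly tighter than both balls whenever, in the limit, their radii differ by less than the distance between the centers.

**Decisions.** Theorem 4 gives the limiting bias and regret of the IW-DRO decision in smooth problems. A tighter cost bound need not produce a better decision. Example 3 shows that, under (2), IW-DRO can be asymptotically worse than either estimator used without robustification.

### 1.3. Literature Review

*DRO and regularization.* For one ball, exact or asymptotic equivalences with regularization appear in Mohajerin Esfahani and Kuhn (2018), Blanchet et al. (2019), Bartl et al. (2021), and Gao et al. (2024). The case $M=1$ of Theorem 1 recovers the known maximal-slope penalty. Gao (2023) shows that a single ball can certify suitable cost classes at much smaller radii than ours. Our comparisons of worst-case costs always keep the radii fixed.

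*Intersections of ambiguity sets.* Besides Wang et al. (2024), intersections are studied by Taşkesen et al. (2021), Rychener et al. (2024), Selvi et al. (2024), and Li and Wu (2026). This work provides duality, complexity, stability, and coverage results. Şen et al. (2026) dualize an intersection by splitting the cost among the sets, and they derive tractable bounds from that dual. Proposition 1 is a version of these duality results. We know of no earlier first-order expansion for an intersection with sampled centers.

*Random matching and homogenization.* The asymptotics of $\mathcal W$ for empirical measures in $d\ge3$ are studied by Dobrić and Yukich (1995), Barthe and Bordenave (2013), and Dereich et al. (2013). Our cell problem is a dual form of the boundary functionals used in that literature. We derive the limit of $W_N$ because we need it with biased centers, and we do not claim its unbiased case as new. We borrow the use of cell problems from stochastic homogenization (Dal Maso and Modica 1986), and localization at differentiability points from Fonseca and Müller (1992).

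**Paper Outline.** Section 2 presents the limit theorem. Section 3 derives the closed form and treats the contextual estimators. Section 4 compares IW-DRO with single-ball models. The longer proofs are in the e-companion.

**Notations.** We fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$ and dual unit ball $B$. Outcomes lie in a closed convex set $\mathcal Y$. We write $\nu(g)=\int g\,d\nu$, $|U|$ for volume, and $\operatorname{Lip}(g)$ for the Lipschitz constant. Thus
$$
\mathcal W(\nu,\nu')=\sup\{\nu(g)-\nu'(g):\operatorname{Lip}(g)\le1\}.
$$
The class $\mathcal G$ consists of the 1-Lipschitz functions on $\mathbb R^d$ with $|g(0)|\le1$. Lipschitz functions on subsets are extended to $\mathbb R^d$ with the same constant when needed. We set $r_N=N^{-1/d}$. Limits are taken as $N\to\infty$ with $d$ and $M$ fixed, and the constant $C$ may change from line to line.

## 2. IW-DRO Asymptotics

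We suppress the decision $z$ until Section 4.2. A function $c$ is *strictly differentiable* at $y$ if, for every $\delta>0$, the function $y'\mapsto c(y')-\nabla c(y)^\top y'$ is $\delta$-Lipschitz near $y$.

**Assumption 1 (Distribution and Cost).** We have $d\ge3$. The law $\mu$ on $\mathcal Y$ has a finite third moment and a density $q$ that is continuous almost everywhere. The cost $c:\mathcal Y\to\mathbb R$ is Lipschitz and strictly differentiable $\mu$-almost everywhere.

The differentiability condition holds for $C^1$ functions and for differences of convex functions. In particular, it holds for continuous piecewise linear costs.

**Assumption 2 (Reference Distributions).** The centers $\hat\mu_m$ are finitely supported distributions on $\mathcal Y$. There are i.i.d. points $Y_1,\dots,Y_N\sim\mu$ and, independently, i.i.d. weight vectors $(\omega_{1i},\dots,\omega_{Mi})$ with the following properties. The weights are nonnegative and bounded, their law does not depend on $N$, and $\alpha_m:=\mathbb E\omega_{mi}\le1$. For fixed vectors $b_m\in\mathbb R^d$, the measures
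$$
\bar\mu_m=\frac1N\sum_{i=1}^N\omega_{mi}\delta_{Y_i}+(1-\alpha_m)\mu
$$
satisfy
$$
\sup_{g\in\mathcal G}\big|\hat\mu_m(g)-\bar\mu_m(g)-r_N\,b_m^\top\mu(\nabla g)\big|=o_P(r_N). \tag{3}
$$

Thus each center behaves like a weighted sample displaced by the *bias* $r_Nb_m$. A center with negligible sampling noise has $\omega_m=0$. Two independent samples of size $N/2$ correspond to zero biases and to weights $(2,0)$ or $(0,2)$ with equal probabilities. The error in (3) is then $O_P(N^{-1/2})$. Section 3.2 verifies the assumption for the contextual estimators.

Assumption 1 implies $I:=\int q^{1-1/d}<\infty$, by Hölder's inequality on dyadic shells. We let $\pi$ be the distribution with density $q^{1-1/d}/I$, and we define the maximal slope
$$
L(c)=\sup\Big\{\frac{c(y')-c(y)}{\|y'-y\|}:\ y\in\operatorname{supp}\mu,\ y'\in\mathcal Y,\ y'\ne y\Big\}.
$$
For a convex cost on $\mathcal Y=\mathbb R^d$, we have $L(c)=\operatorname{Lip}(c)$.

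### 2.1. Reformulation of IW-DRO

We call positive radii *$\gamma$-strictly feasible*, for $\gamma>0$, if some distribution $\nu_0$ satisfies $\mathcal W(\nu_0,\hat\mu_m)\le(1-\gamma)\varepsilon_m$ for all $m$. Under (2), the mixture $(1-t)\hat\mu_1+t\hat\mu_2$ does so with $\gamma=\kappa/(1+\kappa)$.

**Proposition 1 (Duality).** For $\gamma$-strictly feasible radii,
$$
J_N(c)=\min_{\lambda,\,c_1,\dots,c_M}\Big\{\sum_m\big(\varepsilon_m\lambda_m+\hat\mu_m(c_m)\big):\ \operatorname{Lip}(c_m)\le\lambda_m,\ \sum_mc_m\ge c\text{ on }\mathcal Y\Big\}. \tag{4}
$$
Every minimizer satisfies $\gamma\,\varepsilon^\top\lambda\le2\varepsilon_1\operatorname{Lip}(c)$.

*Proof:* The inequality "$\le$" follows from the definition of $\mathcal W$. For the converse, note that $J_N(c)$ is concave and nondecreasing in the radii, and finite near $\varepsilon$. It therefore has a supergradient $\lambda\ge0$. Every $\nu$ with a finite first moment then satisfies
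$$
\nu(c)-\sum_m\lambda_m\mathcal W(\nu,\hat\mu_m)\le J_N(c)-\varepsilon^\top\lambda.
$$
For a tuple $(y_1,\dots,y_M)$ containing one atom of each center, set
$$
\ell(y_1,\dots,y_M)=\sup_{y\in\mathcal Y}\Big\{c(y)-\sum_m\lambda_m\|y-y_m\|\Big\}.
$$
Take any coupling of the centers and send each tuple to an arbitrary point of $\mathcal Y$. The preceding inequality shows that the expectation of $\ell$ under the coupling is at most $J_N(c)-\varepsilon^\top\lambda$. Taking the product coupling shows that $\ell$ is finite.

Linear programming duality gives functions $u_m$ on the atoms with $\sum_mu_m(y_m)\ge\ell$ and $\sum_m\hat\mu_m(u_m)\le J_N(c)-\varepsilon^\top\lambda$. The functions $c_m(y)=\min_{y_m}\{u_m(y_m)+\lambda_m\|y-y_m\|\}$ attain (4).

Finally, any minimizer gives $J_N(c)\ge\nu_0(c)+\gamma\,\varepsilon^\top\lambda$, whereas $J_N(c)\le\nu_0(c)+2\varepsilon_1\operatorname{Lip}(c)$. ∎

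### 2.2. The Cell Problem

In (4), each $c_m$ can oscillate at the scale $r_N$ so as to be low on the atoms of $\hat\mu_m$. We now measure what such oscillations gain.

Let $(U_i)$ be a unit-intensity Poisson process on $\mathbb R^d$, with independent weights distributed as in Assumption 2. Let $\mathbf K=(K_1,\dots,K_M)$ be compact convex sets containing $0$. For a bounded open set $U$, call Lipschitz functions $g=(g_1,\dots,g_M)$ *admissible for $(U,\mathbf K)$* if
$$
g_m=0\text{ outside }U,\qquad \nabla g_m\in K_m\text{ a.e.},\qquad \sum_mg_m\ge0.
$$
Define
$$
\Gamma(U;\mathbf K)=\mathbb E\max_{g\text{ admissible}}\Big\{-\sum_m\Big(\sum_i\omega_{mi}g_m(U_i)+(1-\alpha_m)\int g_m\Big)\Big\},
$$
$$
\sigma(\mathbf K)=\sup_{\ell\in\mathbb N}\ \ell^{-d}\,\Gamma\big((0,\ell)^d;\mathbf K\big).
$$
By the Arzelà–Ascoli theorem, the maximum is attained and $\Gamma$ is upper semicontinuous in $\mathbf K$. Hence $\sigma$ is Borel. It is also nonnegative, monotone under inclusion, and positively homogeneous. For $M=2$, we write $\tau(K)=\sigma(K,-K)$.

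**Proposition 2 (Properties of the Cell Problem).**

(i) We have $\sigma(\mathbf K)\le C\max_m\max_{\xi\in K_m}\|\xi\|_*$. For every open parallelepiped $U$, $\Gamma(\ell U;\mathbf K)/|\ell U|\to\sigma(\mathbf K)$ as $\ell\to\infty$.

(ii) If $M=2$, then $\sigma(K_1,K_2)=\tau(K_1\cap(-K_2))$.

(iii) For every invertible matrix $A$, we have $\tau(AK)=|\det A|^{1/d}\tau(K)$. Moreover, $\tau(K)\le\tau(\frac12(K-K))$, and $\tau(B)>0$ unless $\omega_1=\omega_2$ almost surely.

*Proof:* (i) For fixed $g$, the objective has mean $-\int\sum_mg_m\le0$. Lemma EC.1(a) bounds its centered part and gives the first claim.

The function $\Gamma$ is nonnegative, translation invariant, and superadditive over disjoint open sets. Packing cubes of a fixed size into $\ell U$ shows that the lower limit is at least $\sigma$. Packing translates of $\ell U$ into a large cube shows that $\Gamma(\ell U)/|\ell U|\le\sigma$.

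(ii) Let $h_K$ be the support function of $K$. A Lipschitz function $g$ has $\nabla g\in K$ a.e. exactly when $g(y+v)-g(y)\le h_K(v)$ for all $y$ and $v$. Given admissible $(g_1,g_2)$, set
$$
u(y)=\inf_v\{g_1(y-v)+h_{-K_2}(v)\}.
$$
Then $-g_2\le u\le g_1$, so $u$ vanishes outside $U$. The increments of $u$ are bounded by both $h_{K_1}$ and $h_{-K_2}$. Hence $(u,-u)$ is admissible. Its objective is no smaller, because the weights are nonnegative. The maximum can therefore be restricted to pairs $(u,-u)$ with $\nabla u\in K_1\cap(-K_2)$.

(iii) If $|\det A|=1$, the substitution $u\mapsto u\circ A^\top$ preserves the law of the Poisson process and replaces $K$ by $AK$. Part (i) gives $\tau(AK)=\tau(K)$, and homogeneity handles general $A$.

In particular, $\tau(-K)=\tau(K)$. Averaging the optimizers for $K$ and $-K$ proves the second claim. For the last claim, use $\pm u$ for a small nonzero bump function $u$. Its objective is a nondegenerate centered random variable. ∎

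### 2.3. The Limit Theorem

For $\lambda\in\mathbb R_+^M$, let $\mathcal F(\lambda)$ be the set of tuples $f=(f_1,\dots,f_M)$ such that $\operatorname{Lip}(f_m)\le\lambda_m$ and $\sum_mf_m\ge c$ on $\mathcal Y$, with equality $\mu$-almost everywhere. With $\inf\emptyset=+\infty$, define
$$
V(\lambda)=\inf_{f\in\mathcal F(\lambda)}\Big\{\sum_mb_m^\top\mu(\nabla f_m)-\int\sigma\big(\lambda_1B-\nabla f_1,\dots,\lambda_MB-\nabla f_M\big)\,q^{1-1/d}\,dy\Big\}. \tag{5}
$$

The set $\mathcal F(\lambda)$ is nonempty exactly when $\Lambda:=\sum_m\lambda_m\ge L(c)$. Necessity holds because $\sum_mf_m$ is a $\Lambda$-Lipschitz majorant of $c$ that equals $c$ on $\operatorname{supp}\mu$. For sufficiency, split the function
$$
c^\Lambda(y)=\sup_{y'\in\mathcal Y}\{c(y')-\Lambda\|y'-y\|\}
$$
in proportion to the $\lambda_m$. Note also that every $f\in\mathcal F(\lambda)$ satisfies $\sum_m\nabla f_m=\nabla c$ $\mu$-almost everywhere.

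**Theorem 1 (First-Order Expansion of IW-DRO).** Let Assumptions 1 and 2 hold. Suppose that $\varepsilon_m/r_N\to e_m\in(0,\infty)$ in probability. Suppose also that, for some fixed $\gamma>0$, the radii are $\gamma$-strictly feasible with probability tending to one. Then
$$
J_N(c)=\mu(c)+r_N\,R(c)+o_P(r_N),\qquad R(c):=\inf_{\lambda\ge0}\{e^\top\lambda+V(\lambda)\}.
$$

The radii may depend on the data. The main step of the proof treats fixed multipliers. Let
$$
V_N(\lambda)=\frac1{r_N}\inf\Big\{\sum_m\hat\mu_m(c_m)-\mu(c):\ \operatorname{Lip}(c_m)\le\lambda_m,\ \sum_mc_m\ge c\Big\}.
$$

**Proposition 3 (Homogenization).** Let Assumptions 1 and 2 hold, and fix $\lambda\ge0$ and $\theta>0$.

(i) If $v>V(\lambda)$, then $\mathbb P(V_N(\lambda+\theta\mathbf 1)\le v)\to1$.

(ii) If $v<V(\lambda+\theta\mathbf 1)$, then $\mathbb P(V_N(\lambda)\ge v)\to1$.

The proof is in Section EC.2.

*Proof of Theorem 1:* By Proposition 1, with probability tending to one,
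$$
\frac{J_N(c)-\mu(c)}{r_N}=\min_{\lambda\ge0}\Big\{\frac{\varepsilon^\top\lambda}{r_N}+V_N(\lambda)\Big\},
$$
and the minimizer lies in a fixed bounded set. The left side is $O_P(1)$, because $\mathcal W(\hat\mu_1,\mu)=O_P(r_N)$ by (3) and Lemma EC.1(b).

Proposition 3(i), applied to a nearly optimal $\lambda$ and a small $\theta$, gives the upper bound. It also shows that $R(c)>-\infty$. We have $R(c)<\infty$ because $\mathcal F(\lambda)$ is nonempty for large $\lambda$.

For the lower bound, round the minimizer $\lambda$ up to $\lambda'\in\theta\mathbb Z^M$. Then $V_N(\lambda)\ge V_N(\lambda')$, and $\lambda'$ has finitely many possible values. Apply Proposition 3(ii) to each of them. With probability tending to one, the minimum is at least $R(c)-2\theta\sum_me_m-\theta$. Let $\theta\downarrow0$. ∎

**Corollary 1 (Distance between the Centers).** Under Assumptions 1 and 2 with $M=2$, the ratio $W_N/r_N$ converges in probability to
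$$
w=\sup_{\operatorname{Lip}(F)\le1}\Big\{(b_2-b_1)^\top\mu(\nabla F)+\int\tau(B-\nabla F)\,q^{1-1/d}\,dy\Big\}. \tag{6}
$$
If $b_1=b_2$, then $w=\tau(B)I$.

*Proof:* Take $c=0$. Then $V_N$ and $V$ are positively homogeneous, $V_N(1,1)=-W_N/r_N$, and $V(1,1)=-w$ by Proposition 2(ii). Apply Proposition 3. If $b_1=b_2$, then $F=0$ is optimal by Proposition 2(iii). ∎

Unless $\omega_1=\omega_2$ almost surely, we have $w\ge\tau(B)I>0$. Theorem 1 then applies to the calibration (2) for all $t$, $\kappa$, and biases.

## 3. Regularization by the Ambiguity Set

### 3.1. Main Results

Under the $\ell_1$ norm, $B$ is a cube, and an intersection of two dilated and translated cubes is a box. Proposition 2(iii) determines $\tau$ on centered boxes up to the factor $\tau(B)$. The same factor appears in the limit of $W_N$, so it cancels.

**Theorem 2 (Closed-Form Regularizer).** Let Assumptions 1 and 2 hold with $M=2$, $b_1=b_2$, and $\mathbb P(\omega_1\ne\omega_2)>0$. Use the $\ell_1$ norm and the radii (2). Then
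$$
J_N(c)=\hat\mu_1(c)+W_N\,\mathcal R_{t,\kappa}(c)+o_P(W_N),
$$
where the deterministic functional $\mathcal R_{t,\kappa}$ has the following properties.

(i) For equal radii,
$$
\mathcal R_{1/2,\kappa}(c)=\frac12\min_{\Lambda\ge L(c)}\Big\{(1+\kappa)\Lambda-\int\prod_{j=1}^d\big(\Lambda-|\partial_jc|\big)^{1/d}\,d\pi\Big\}. \tag{7}
$$

(ii) For every $t$, the value $\mathcal R_{t,\kappa}(c)$ is at least
$$
\inf_{\substack{\lambda\ge0\\ \lambda_1+\lambda_2\ge L(c)}}\Big\{(1+\kappa)\big(t\lambda_1+(1-t)\lambda_2\big)-\int\prod_{j=1}^d\min\Big\{\lambda_1,\lambda_2,\frac{\lambda_1+\lambda_2-|\partial_jc|}2\Big\}^{1/d}d\pi\Big\}. \tag{8}
$$
Equality holds if $\mathcal Y=\mathbb R^d$ and $c$ is a sum of convex functions of single coordinates.

(iii) For every $t$, we have $\mathcal R_{t,\kappa}(c)\ge2\min\{t,1-t\}\,\mathcal R_{1/2,\kappa}(c)$.

*Proof:* The bias term in (5) equals $b_1^\top\mu(\nabla c)$. By (3), this is also the limit of $(\hat\mu_m(c)-\mu(c))/r_N$ for both $m$. Theorem 1, Corollary 1, and Proposition 2(ii) therefore give the expansion with
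$$
\mathcal R_{t,\kappa}(c)=\inf_{\lambda\ge0,\ f\in\mathcal F(\lambda)}\Big\{(1+\kappa)\big(t\lambda_1+(1-t)\lambda_2\big)-\int\frac{\tau(K(y))}{\tau(B)}\,d\pi(y)\Big\},
$$
where $K(y)=(\lambda_1B-\nabla f_1(y))\cap(\lambda_2B+\nabla f_2(y))$.

Since $\nabla f_1+\nabla f_2=\nabla c$, the set $K(y)+\nabla f_1(y)$ is the box with sides
$$
[-\lambda_1,\lambda_1]\cap[\partial_jc(y)-\lambda_2,\ \partial_jc(y)+\lambda_2]. \tag{9}
$$
Its half-widths are the minima in (8). By Proposition 2(iii), $\tau(K(y))/\tau(B)$ is at most their geometric mean, with equality when $K(y)$ is centered at $0$. The case of a zero half-width follows by monotonicity. This proves the lower bound in (ii).

For a separable convex cost on $\mathbb R^d$, choose a separable $f_1$ whose $j$th partial derivative is the midpoint of (9), and let $f_2=c-f_1$. The intervals are nonempty because $L(c)=\operatorname{Lip}(c)$. This pair belongs to $\mathcal F(\lambda)$ and centers the box, which proves equality.

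For (i), put $\Lambda=\lambda_1+\lambda_2$. Each half-width is at most $(\Lambda-|\partial_jc|)/2$. The choice $\lambda_1=\lambda_2=\Lambda/2$ and $f_1=f_2=c^\Lambda/2$ attains these half-widths with a centered box.

For (iii), suppose $t\le1/2$. The radii (2) are a convex combination of the equal radii, with weight $2t$, and the radii $(0,(1+\kappa)W_N)$. The latter give the ambiguity set $\{\hat\mu_1\}$. Concavity of $J_N$ in the radii proves the claim. The case $t\ge1/2$ is symmetric, since $\hat\mu_1(c)-\hat\mu_2(c)=o_P(W_N)$. ∎

To interpret (7), consider the mean and the variance of the $d$ numbers $|\partial_1c(y)|,\dots,|\partial_dc(y)|$. Let $\operatorname{Avg}(c)$ and $\operatorname{Var}(c)$ be their integrals against $\pi$. In particular,
$$
\operatorname{Avg}(c)=\frac1d\int\|\nabla c\|_1\,d\pi
$$
is a weighted total variation of the cost.

**Corollary 2 (Total Variation and Dispersion).** In the setting of Theorem 2,
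$$
0\le2\mathcal R_{1/2,\kappa}(c)-\operatorname{Avg}(c)-\sqrt{2\kappa\operatorname{Var}(c)}\le\kappa L(c). \tag{10}
$$

*Proof:* Cartwright and Field (1978) proved that, for numbers in $[u,v]\subset(0,\infty)$ with variance $s^2$, the arithmetic mean exceeds the geometric mean by an amount between $s^2/(2v)$ and $s^2/(2u)$.

Apply this to the numbers $\Lambda-|\partial_jc|\in[\Lambda-L(c),\Lambda]$. For $\Lambda>L(c)$, the expression in braces in (7), minus $\operatorname{Avg}(c)$, lies between
$$
\kappa\Lambda+\frac{\operatorname{Var}(c)}{2\Lambda}\qquad\text{and}\qquad\kappa\Lambda+\frac{\operatorname{Var}(c)}{2(\Lambda-L(c))}.
$$
Taking infima over $\Lambda$ proves (10). ∎

By Theorem 2(iii), the penalty stays above $\min\{t,1-t\}\operatorname{Avg}(c)$ however small $\kappa$ is. Unlike the intersection of two Euclidean balls, the ambiguity set does not shrink to a point as the balls approach tangency.

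**Example 2 (Portfolio Allocation).** In the mean-CVaR problem of Wang et al. (2024), the allocation $z$ lies in the simplex and $\nabla_yc=-\psi(y)z$. Here $\psi=1+1/\phi$ in the loss tail and $\psi=1$ elsewhere, where $\phi$ is the CVaR level. A single ball penalizes $\|z\|_\infty$. By (10), the intersection has the penalty
$$
\mathcal R_{1/2,\kappa}=\frac{\pi(\psi)}{2d}+\sqrt{\frac{\kappa\,\pi(\psi^2)}{2d}}\ \Big\|z-\frac{\mathbf 1}{d}\Big\|_2+O(\kappa).
$$
It charges for the probability of the tail under the flattened law $\pi$, and for the Euclidean distance to the equally weighted portfolio. ∎

### 3.2. The Nonparametric and Parametric Estimators

Let $\mathcal Y=\mathbb R^d$. Suppose that $n$ i.i.d. training samples satisfy $y_i=\varphi(x_i)+\eta_i$, with noise independent of the covariate. We fix the test covariate $x$, the value $\varphi(x)$, and the noise law, so that $\mu=\mu_{Y|x}$ is fixed. The training covariate law and the remaining values of $\varphi$ may vary with $n$. This allows the covariate shift to become more severe as $n$ grows.

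Let $\mathsf K\ge0$ be a bounded kernel supported in the unit Euclidean ball, and write $\mathsf K_n(x')=\mathsf K((x-x')/h_n)$. Given a fitted regression function $\hat\varphi$, the centers of Wang et al. (2024) are
$$
\hat\mu_1=\frac{\sum_i\mathsf K_n(x_i)\delta_{y_i}}{\sum_i\mathsf K_n(x_i)},\qquad
\hat\mu_2=\frac1n\sum_i\delta_{\hat\varphi(x)+y_i-\hat\varphi(x_i)}.
$$
Call $\{x':\|x'-x\|_2\le h_n\}$ the *window*. Let $N$ be the integer part of the expected number of training covariates in it.

**Proposition 4 (Contextual Centers).** Let $\mu$ satisfy Assumption 1, let $X$ denote a training covariate, and suppose the following.

(a) We have $N\to\infty$ and $N/n\to0$. Given that $X$ is in the window, the law of $(x-X)/h_n$ converges in total variation to the law of a vector $T$ with $\mathbb E\mathsf K(T)>0$.

(b) On the window, $\|\varphi(\cdot)-\varphi(x)\|\le Cr_N$. Moreover,
$$
\frac{\mathbb E[\mathsf K_n(X)(\varphi(X)-\varphi(x))]}{r_N\,\mathbb E\mathsf K_n(X)}\to b_1.
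$$

(c) There is a deterministic function $\varphi^*$ such that $\|\hat\varphi-\varphi^*\|$ is $o_P(r_N)$, both at $x$ and on average over the $x_i$. The misspecification $\zeta=\varphi-\varphi^*$ satisfies $\sup\|\zeta\|\le Cr_N$ and $(\mathbb E\zeta(X)-\zeta(x))/r_N\to b_2$.

Then Assumption 2 holds with $\omega_1=\mathsf K(T)/\mathbb E\mathsf K(T)$ and $\omega_2=0$.

The proof is in Section EC.3.

When the training density $\mu_X$ is nearly constant on the window, $N\asymp n\mu_X(x)h_n^{d_x}$, where $d_x$ is the covariate dimension. For a $\beta$-Hölder regression function, the bandwidth $h_n^\beta\asymp r_N$ gives
$$
r_N\asymp(n\mu_X(x))^{-\beta/(\beta d+d_x)}.
$$
This is the order of the nonparametric radius in Wang et al. (2024). Condition (c) thus describes the regime that motivates their model, in which the shift makes the kernel error at least comparable to the misspecification. The closed form (7) applies, for example, when $h_n^\beta$ and $\sup\|\zeta\|$ are both $o(r_N)$.

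**Remark 1 (A Cost Bound without Coverage).** If $b_1=b_2=0$ in Proposition 4, then $\mathcal W(\mu,\hat\mu_1)/W_N\to1$ in probability. For $t(1+\kappa)<1$, the calibration (2) therefore excludes $\mu$ with probability tending to one. Nevertheless, under the $\ell_1$ norm, Theorem 2 gives $\mathbb P(J_N(c)>\mu(c))\to1$ for each fixed cost satisfying Assumption 1 with $\operatorname{Avg}(c)>0$.

## 4. Comparison with Single-Ball Models

### 4.1. Worst-Case Costs

For $M=1$, admissible functions in the cell problem are nonnegative, so $\sigma=0$. The first-order term for ball $m$ alone is therefore
$$
R_m(c)=b_m^\top\mu(\nabla c)+e_mL(c).
$$
A mixture of the centers with fixed weights also satisfies Assumption 2, with the averaged bias. When the radii and biases are equal, a ball of the same radius around such a mixture has the same first-order term as either ball. This is the type of surrogate used in the IW-DRO-Apx model of Wang et al. (2024).

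**Theorem 3 (Strict Improvement).**

(i) In the setting of Theorem 2 with $t=1/2$, we have $R(c)<R_1(c)=R_2(c)$, unless $|\partial_jc|=L(c)$ $\mu$-almost everywhere for every $j$. In that exceptional case, the three values agree.

(ii) In the setting of Theorem 1, let $M=2$ and $\mathcal Y=\mathbb R^d$, with any norm and any biases. Let $c$ be convex and $C^1$, with $\|\nabla c(y)\|_*<\operatorname{Lip}(c)$ for all $y$. If $|e_1-e_2|<w$, then $R(c)<\min\{R_1(c),R_2(c)\}$. If $|e_1-e_2|>w$, equality holds.

*Proof:* Write $L=L(c)$.

(i) A single ball corresponds to the value $(1+\kappa)L$ inside the braces of (7). Outside the exceptional case, there are $j$ and $\eta>0$ with $|\partial_jc|\le L-\eta$ on a set of positive $\pi$-measure. At $\Lambda=L+s$, the integral in (7) is then at least a positive multiple of $s^{1-1/d}$. This exceeds $(1+\kappa)s$ for small $s>0$. In the exceptional case, the braces equal $\kappa\Lambda+L$.

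(ii) If $|e_1-e_2|>w$, one ball contains the other with probability tending to one. Now suppose $|e_1-e_2|<w$, and fix $\eta\in(0,1)$. Choose a 1-Lipschitz function $F$ within $\eta$ of the supremum in (6), with $F(0)=c(0)/L$.

For a large $\rho$, choose a compactly supported Lipschitz function $\chi$ with values in $[0,1]$ such that $\chi=1$ on $\{\|y\|\le\rho\}$ and $\|y\|\,\|\nabla\chi(y)\|_*\le\eta/2$. A truncated affine function of $\log\|y\|$ has these properties. Since $|F-c/L|\le2\|y\|$, the function
$$
\tilde F=\chi F+(1-\chi)c/L
$$
is $(1+\eta)$-Lipschitz. For small $s>0$, set
$$
f_1=s\tilde F,\qquad f_2=c-s\tilde F,\qquad\lambda=(s(1+\eta),\,L-s).
$$
Outside the support of $\chi$, we have $\nabla f_2=(1-s/L)\nabla c$. On that support, $\|\nabla c\|_*$ is bounded away from $L$. Hence $f\in\mathcal F(\lambda)$ for small $s$, and on $\{\|y\|<\rho\}$,
$$
(\lambda_1B-\nabla f_1)\cap(\lambda_2B+\nabla f_2)\supset s(B-\nabla F).
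$$
For large $\rho$, substitution into (5) gives
$$
R(c)\le R_2(c)+s\,(e_1-e_2-w+C\eta).
$$
This is less than $R_2(c)$ when $\eta$ is small. Exchanging the two centers gives $R(c)<R_1(c)$. ∎

### 4.2. Performance of the Decisions

Let $\mathcal Z$ be a compact convex set of decisions. Write $c_z=c(z,\cdot)$ and $F(z)=\mu(c_z)$, and let $z_{\mathsf{IW}}$ minimize $J_N(c_z)$ over $\mathcal Z$.

**Theorem 4 (Exact Regret).** Let the hypotheses of Theorem 1 hold for each $c_z$. Suppose that $z\mapsto c_z$ is continuously differentiable for the norm $|g(y_0)|+\operatorname{Lip}(g)$, where $y_0\in\mathcal Y$ is fixed. Suppose that $F$ has a unique minimizer $z^*$, which is interior, and that $F$ is $C^2$ near $z^*$ with Hessian $H\succ0$ at $z^*$. If $z\mapsto R(c_z)$ is differentiable at $z^*$ with gradient $v$, then, in probability,
$$
\frac{z_{\mathsf{IW}}-z^*}{r_N}\to-H^{-1}v,\qquad
\frac{F(z_{\mathsf{IW}})-F(z^*)}{r_N^2}\to\frac12v^\top H^{-1}v.
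$$

*Proof:* The functional $\Psi_N(g)=(J_N(g)-\mu(g))/r_N$ is sublinear. Uniformly in $g$, it satisfies $|\Psi_N(g)|\le O_P(1)\operatorname{Lip}(g)$. Its limit $R$ is therefore Lipschitz in the same seminorm. Since $z_{\mathsf{IW}}$ minimizes $F(z)+r_N\Psi_N(c_z)$, it converges to $z^*$ in probability.

Fix a direction $u$ and a number $s>0$. Let $\dot c_z$ be the derivative of $c_z$ in direction $u$. It satisfies Assumption 1, because almost everywhere strict differentiability is preserved by linear combinations and by limits in the Lipschitz norm. At an interior minimizer $z=z_{\mathsf{IW}}$, optimality and the convexity of $\Psi_N$ give
$$
-\frac{\nabla F(z)^\top u}{r_N}\le\frac{\Psi_N(c_z+s\dot c_z)-\Psi_N(c_z)}s.
$$
Replacing $z$ by $z^*$ on the right changes it by $o_P(1)$. Theorem 1 then yields
$$
-\frac{\nabla F(z_{\mathsf{IW}})^\top u}{r_N}\le\frac{R(c_{z^*}+s\dot c_{z^*})-R(c_{z^*})}s+o_P(1). \tag{11}
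$$
The quotient on the right tends to $v^\top u$ as $s\downarrow0$. Using both signs of each coordinate direction gives $\nabla F(z_{\mathsf{IW}})/r_N\to-v$. Taylor expansions of $\nabla F$ and $F$ finish the proof. ∎

**Example 3.** Take $c(z,y)=\frac12\|z\|_2^2-z^\top y$ on $\mathbb R^d$ in the setting of Theorem 2, with zero biases. Suppose that $z^*=\mathbb EY$ is nonzero and interior to $\mathcal Z$. Then $R(c_{z^*})>0$.

Inequality (11) does not require differentiability of $R$. With $u=-z^*$ and $s=1$, it gives
$$
(z^*-z_{\mathsf{IW}})^\top z^*\ge r_N\big(R(c_{z^*})-o_P(1)\big).
$$
With the signed coordinate directions, it gives $z_{\mathsf{IW}}-z^*=O_P(r_N)$. The regret $\frac12\|z_{\mathsf{IW}}-z^*\|_2^2$ is therefore of exact order $N^{-2/d}$ in probability, for every fixed $t$ and $\kappa$. By (3), optimizing under either center alone has regret $o_P(N^{-2/d})$. ∎

## 5. Conclusion and Future Research

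At the scale $N^{-1/d}$, an intersection of 1-Wasserstein balls acts as a deterministic regularizer that is shaped by the random matching between its centers. For two equal, nearly tangent balls with equal biases under the $\ell_1$ norm, it replaces the steepest slope of the cost by an average slope. This can tighten the cost bound substantially, but the penalty remains of order $N^{-1/d}$.

Our results are asymptotic in fixed dimension and give no convergence rate, so they make no quantitative prediction for small samples. They do not cover $d\le2$ or Wasserstein distances of order greater than one. Outside the cases of Theorem 2, evaluating the regularizer of an intersection requires the function $\sigma$, for which we have no closed form. Each of these is a natural subject for further work.

## References

Barthe F, Bordenave C (2013) Combinatorial optimization over two random point sets. *Séminaire de Probabilités XLV*, 483–535.

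Bartl D, Drapeau S, Obłój J, Wiesel J (2021) Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proceedings of the Royal Society A* 477:20210176.

Blanchet J, Kang Y, Murthy K (2019) Robust Wasserstein profile inference and applications to machine learning. *Journal of Applied Probability* 56(3):830–857.

Cartwright DI, Field MJ (1978) A refinement of the arithmetic mean–geometric mean inequality. *Proceedings of the American Mathematical Society* 71(1):36–38.

Dal Maso G, Modica L (1986) Nonlinear stochastic homogenization and ergodic theory. *Journal für die reine und angewandte Mathematik* 368:28–42.

Dereich S, Scheutzow M, Schottstedt R (2013) Constructive quantization: Approximation by empirical measures. *Annales de l'IHP Probabilités et Statistiques* 49(4):1183–1203.

Dobrić V, Yukich JE (1995) Asymptotics for transportation cost in high dimensions. *Journal of Theoretical Probability* 8(1):97–118.

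Dudley RM (1969) The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics* 40(1):40–50.

Fonseca I, Müller S (1992) Quasi-convex integrands and lower semicontinuity in $L^1$. *SIAM Journal on Mathematical Analysis* 23(5):1081–1098.

Fournier N, Guillin A (2015) On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields* 162:707–738.

Gao R (2023) Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Operations Research* 71(6):2291–2306.

Gao R, Chen X, Kleywegt AJ (2024) Wasserstein distributionally robust optimization and variation regularization. *Operations Research* 72(3):1177–1191.

Li JYM, Wu Q (2026) Harnessing heterogeneous data for conditional optimization via optimal transport. arXiv:2607.19761.

Mohajerin Esfahani P, Kuhn D (2018) Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming* 171:115–166.

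Rychener Y, Esteban-Pérez A, Morales JM, Kuhn D (2024) Wasserstein distributionally robust optimization with heterogeneous data sources. arXiv:2407.13582.

Selvi A, Kreačić E, Ghassemi M, Potluru VK, Balch T, Veloso M (2024) Distributionally and adversarially robust logistic regression via intersecting Wasserstein balls. arXiv:2407.13625.

Şen B, Selvi A, Pauphilet J, Kuhn D (2026) Efficient data fusion in distributionally robust optimization. arXiv:2611.34495.

Taşkesen B, Yue MC, Blanchet J, Kuhn D, Nguyen VA (2021) Sequential domain adaptation by synthesizing distributionally robust experts. *International Conference on Machine Learning*, 10162–10172.

Wang T, Chen N, Wang C (2024) Contextual optimization under covariate shift: A robust approach by intersecting Wasserstein balls. arXiv:2406.02426.

---

# E-Companion

## EC.1. Technical Lemmas

The first lemma is the standard dyadic bound of Dudley (1969) and Fournier and Guillin (2015). We keep track of its dependence on the total mass.

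**Lemma EC.1 (Fluctuations).** Let $(U_i,v_i)$ be finitely many i.i.d. pairs, or the points of a Poisson process, in $\mathbb R^d\times[-1,1]$ with $d\ge3$. Define
$$
\nu(A)=\mathbb E\sum_i|v_i|\,\mathbb I_A(U_i),\qquad X(g)=\sum_iv_ig(U_i)-\mathbb E\sum_iv_ig(U_i).
$$

(a) Suppose that $\nu$ is finite and concentrated on a cube of side $s$. Then
$$
\mathbb E\sup_g|X(g)|\le Cs\,\nu(\mathbb R^d)^{1-1/d},
$$
where $g$ ranges over the 1-Lipschitz functions with $|g|\le s$ on the cube.

(b) Suppose that there are $k$ i.i.d. pairs and $\mathbb E\|U_1\|^3\le m_3$. Then
$$
\mathbb E\sup_{g\in\mathcal G}|X(g)|\le Ck^{1-1/d}(\mathbb E|v_1|)^{1/3},
$$
where $C$ depends only on $d$, the norm, and $m_3$.

*Proof:* (a) Put $n_0=\nu(\mathbb R^d)$. If $n_0<1$, the trivial bound $2sn_0$ suffices.

Otherwise, let $g_l$ be constant on each dyadic subcube of level $l$, equal there to the value of $g$ at the center. Set $g_{-1}=0$. Both $|g_l-g_{l-1}|$ and $|g-g_l|$ are at most $Cs2^{-l}$. Also, $\mathbb E|X(\mathbb I_A)|\le\sqrt{\nu(A)}$ for every Borel set $A$. The Cauchy–Schwarz inequality gives
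$$
\mathbb E\sup_g|X(g)|\le Cs\Big(\sqrt{n_0}\sum_{l=0}^{l_0}2^{l(d/2-1)}+n_02^{-l_0}\Big).
$$
Choose $2^{l_0}\asymp n_0^{1/d}$.

(b) Split $\mathbb R^d$ into $[-1,1]^d$ and the shells $\{2^{l-1}<\|y\|_\infty\le2^l\}$. The $l$th piece has $\nu$-mass at most $k\min\{\mathbb E|v_1|,C2^{-3l}\}$. Apply (a) to each piece and use $1-1/d\ge2/3$. The total is at most
$$
Ck^{1-1/d}\sum_{l\ge0}2^l\min\{\mathbb E|v_1|,2^{-3l}\}^{2/3}\le Ck^{1-1/d}(\mathbb E|v_1|)^{1/3}.\qquad∎
$$

For a cube $Q$, define the finite-sample cell value
$$
D_N(Q;\mathbf K)=\max\Big\{-\frac1{r_N}\sum_m\bar\mu_m(g_m):\ g\text{ admissible for }(\operatorname{int}Q,\mathbf K)\Big\}.
$$

**Lemma EC.2 (Local Limit).** Suppose that $q$ is bounded on $Q$. Then $D_N(Q;\mathbf K)-\mathbb ED_N(Q;\mathbf K)\to0$ in probability. For every $y\in Q$,
$$
\limsup_N\big|\mathbb ED_N(Q;\mathbf K)-\sigma(\mathbf K)\,|Q|\,q(y)^{1-1/d}\big|\le C|Q|\Big(\sup_Qq-\inf_Qq\Big)^{1-1/d}.
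$$
The constant is independent of $Q$ and uniform over sets $K_m$ contained in a fixed ball.

*Proof:* Adding, deleting, or resampling one observation changes $D_N$ by $O(N^{1/d-1})$. By the Efron–Stein inequality, its variance is $O(N^{2/d-1})$, which tends to zero. Likewise, replacing the number of observations by a Poisson variable with mean $N$ changes the expectation by $O(N^{1/d-1/2})$.

For a bounded function $u\ge0$ on $Q$, let $\Phi_N(u)$ be the expected cell value when the points have Poisson intensity $Nu$ and $\mu$ is replaced by $u\,dy$. Thus $\mathbb ED_N=\Phi_N(q)+o(1)$. For constant $u$, rescaling space and the functions by $(Nu)^{1/d}$ and using Proposition 2(i) gives
$$
\Phi_N(u)\to\sigma(\mathbf K)\,|Q|\,u^{1-1/d}.
$$
If $u\le u'$, we can obtain the second process from the first by adding an independent one. For fixed admissible $g$, the change in the objective has mean
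$$
-r_N^{-1}\int(u'-u)\sum_mg_m\le0.
$$
Lemma EC.1(a) bounds the centered part of the change. With $s$ the side of $Q$, this gives
$$
\Phi_N(u')\le\Phi_N(u)+Cs\Big(\int_Q(u'-u)\Big)^{1-1/d}.
$$
Apply this inequality to $\inf_Qq\le q$ and to $q\le\sup_Qq$. ∎

## EC.2. Proof of Proposition 3

Write $Z_m=(\bar\mu_m-\mu)/r_N$. Every fixed $g\in L^2(\mu)$ satisfies
$$
Z_m(g)=O_P(N^{1/d-1/2})=o_P(1). \tag{EC.1}
$$
By monotonicity in $\lambda$, we may assume $\theta\le1$. The constants below may depend on $\lambda$ and on the data of Assumptions 1 and 2. They do not depend on $N$ or $\delta$.

### Part 1. Localization

Fix $f\in\mathcal F(\lambda)$ and a small rational $\delta>0$. Define
$$
\mathbf K(y)=\big((\lambda_m+\theta)B-\nabla f_m(y)\big)_{m\le M},\qquad h(y)=\sigma(\mathbf K(y))\,q(y)^{1-1/d},
$$
and set $h=0$ outside $\mathcal Y$. Each $K_m(y)$ has $0$ in its interior, and $0\le h\le Cq^{1-1/d}$.

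For $\mu$-almost every $y$, all of the following hold:

- The point $y$ is interior to $\mathcal Y$ and is a Lebesgue point of $h$.
- The density $q$ is continuous and positive at $y$.
- Each $f_m$ is differentiable at $y$, and $c$ is strictly differentiable there.
- We have $\sum_mf_m(y)=c(y)$ and $\sum_m\nabla f_m(y)=\nabla c(y)$.

At such a point, let $A_m$ be the tangent affine function of $f_m$ for $m\ge2$, and set $A_1=c-\sum_{m\ge2}A_m$. Thus $\sum_mA_m=c$ exactly. Every sufficiently small dyadic cube $Q\ni y$, of side $s$, has its closure in $\mathcal Y$ and satisfies
$$
\begin{gathered}
|f_m-A_m|\le\delta^2s\ \text{ on }Q,\qquad\|\nabla A_m-\nabla f_m(y)\|_*\le\delta\ \text{ a.e. on }Q,\\
\sup_Qq-\inf_Qq\le\delta q(y),\qquad\Big|\int_Qh-h(y)|Q|\Big|\le\delta\,q(y)^{1-1/d}|Q|.
\end{gathered}\tag{EC.2}
$$

Consider the half-open dyadic cubes of side at most $1$ that have these properties for some such point $y=y_Q$. The maximal ones are disjoint and cover $\mu$-almost every point. Keep finitely many of them, so that the complement $E$ of their union satisfies
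$$
\mu(E)\le\delta,\qquad\int_Eq^{1-1/d}\le\delta.
$$
We write $A_m^Q$ for the functions attached to $Q$. By (EC.2),
$$
\sum_Qq(y_Q)^{1-1/d}|Q|\le2I,\qquad\sum_Qq(y_Q)|Q|\le2.
$$

Let $Q^\circ$ be the concentric cube of side $(1-\delta)s$. Choose a function $\chi_Q$ with values in $[0,1]$ that equals $1$ on $Q^\circ$, vanishes outside $\operatorname{int}Q$, and has Lipschitz constant at most $C/(\delta s)$. Put $\chi=\sum_Q\chi_Q$. Lemma EC.2 and (EC.2) give
$$
\limsup_N\Big|\sum_Q\mathbb ED_N(Q;\mathbf K(y_Q))-\int h\Big|\le C\delta^{2/3}. \tag{EC.3}
$$
The same bound holds with $D_N(Q^\circ;\mathbf K(y_Q))$ in the sum.

### Part 2. Upper Bound

Fix a deterministic $f\in\mathcal F(\lambda)$ and apply Part 1. Let $g^Q$ attain $D_N(Q^\circ;\mathbf K(y_Q))$. Define
$$
\tilde f_m=f_m+\sum_Q\chi_Q(A_m^Q-f_m),\qquad c_m=\tilde f_m+\sum_Qg_m^Q.
$$
The sum $\sum_m\tilde f_m=(1-\chi)\sum_mf_m+\chi c$ dominates $c$ and equals it $\mu$-almost everywhere. Hence $\sum_mc_m\ge c$.

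On $Q^\circ$, we have $\nabla c_m=\nabla A_m^Q+\nabla g_m^Q$, whose dual norm is at most $\lambda_m+\theta+\delta$. Elsewhere, (EC.2) gives $\|\nabla c_m\|_*\le\lambda_m+C\delta$. Since $\mathcal Y$ is convex, $\operatorname{Lip}(c_m)\le\lambda_m+2\theta$ for small $\delta$.

The functions $\tilde f_m$ are deterministic, so (EC.1) yields
$$
\frac{\sum_m\bar\mu_m(c_m)-\mu(c)}{r_N}=-\sum_QD_N(Q^\circ;\mathbf K(y_Q))+o_P(1).
$$

Next, $c_m-f_m$ vanishes outside the cubes and on their boundaries. Its gradient therefore has integral zero over each cube, and
$$
\|\mu(\nabla c_m-\nabla f_m)\|_*=\Big\|\sum_Q\int_Q(\nabla c_m-\nabla f_m)\,(q-q(y_Q))\Big\|_*\le C\delta.
$$
The functions $c_m$ lie in a fixed multiple of $\mathcal G$. Combining (3), Lemma EC.2, and (EC.3) gives
$$
V_N(\lambda+2\theta\mathbf 1)\le\sum_mb_m^\top\mu(\nabla f_m)-\int h+C\delta^{2/3}+o_P(1).
$$
By monotonicity of $\sigma$, the first two terms together are at most the objective of $f$ in (5). Choose $f$ nearly optimal, take $\delta$ small, and replace $\theta$ by $\theta/2$. This proves (i).

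### Part 3. Lower Bound

It suffices to show that every subsequence has a further subsequence along which, almost surely, $V_N(\lambda)\ge v$ eventually. The limiting functions below depend on the data, so we first choose a subsequence that handles all possible cubes at once.

Consider the following countable collection of random variables:

1. $D_N(Q;\mathbf K)$, for dyadic cubes $Q$ and rational polytopes $K_m$ with $0$ in their interiors.
2. $\sup_{g\in\mathcal G}|Z_m(\mathbb I_Eg)|$, where $E$ is the complement of a finite, possibly empty, union of dyadic cubes.
3. $\sup_g|Z_m(\mathbb I_{Q\setminus Q^\circ}g)|$, for dyadic $Q$ and rational $\delta$, with $g$ as in Lemma EC.1(a).

By the Efron–Stein inequality and the moment assumption, each has variance $O(N^{2/d-1})$. A diagonal argument gives a subsequence along which, almost surely, each differs from its expectation by $o(1)$.

We also arrange that, almost surely, the error in (3) is $o(r_N)$, and that $Z_m(\mathbb I_Qg)\to0$ for all dyadic $Q$ and all $g\in\{c,1,y_1,\dots,y_d\}$.

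The conclusion for item 1 extends to all compact convex sets with $0$ in their interiors. Indeed, for any $\eta>0$, such a set lies between a rational polytope and its $(1+\eta)$-dilate. The value $D_N$ is monotone and homogeneous in $\mathbf K$, with bounded expectation.

Fix an outcome with all these properties. Suppose that $V_N(\lambda)<v$ infinitely often. For these $N$, choose feasible functions $c_m=c_m^N$ whose normalized objective is less than $v$.

*Compactness.* By moving constants between the functions, assume that $c_m(y_0)=0$ for $m\ge2$, where $y_0\in\mathcal Y$ is fixed. Then $c_1(y_0)\ge c(y_0)$. We also have $\sup_{g\in\mathcal G}|\hat\mu_m(g)-\mu(g)|\to0$, so the bound on the objective bounds $c_1(y_0)$ from above.

After passing to a further subsequence, $c_m\to f_m$ locally uniformly. The limits satisfy $\operatorname{Lip}(f_m)\le\lambda_m$ and $\sum_mf_m\ge c$. Dominated convergence gives $\sum_m\mu(f_m)\le\mu(c)$. Hence $f\in\mathcal F(\lambda)$. The gradients converge weak-$*$ in $L^\infty$, and therefore
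$$
\mu(\nabla c_m)\to\mu(\nabla f_m). \tag{EC.4}
$$

*Extraction of the oscillations.* Apply Part 1 to this $f$. For large $N$, we have $|c_m-A_m^Q|\le2\delta^2s$ on each selected cube. Define
$$
g_m^Q=\chi_Q(c_m-A_m^Q).
$$
Then $\sum_mg_m^Q=\chi_Q(\sum_mc_m-c)\ge0$, and
$$
\big\|\nabla g_m^Q-\chi_Q\big(\nabla c_m-\nabla f_m(y_Q)\big)\big\|_*\le C\delta.
$$
The set $\lambda_mB-\nabla f_m(y_Q)$ is convex and contains both $0$ and $\nabla c_m-\nabla f_m(y_Q)$. Once $C\delta\le\theta$, the tuple $g^Q$ is therefore admissible for $(\operatorname{int}Q,\mathbf K(y_Q))$.

The remainders $u_m=c_m-\sum_Qg_m^Q$ satisfy
$$
\sum_mu_m=(1-\chi)\sum_mc_m+\chi c\ge c.
$$
Consequently,
$$
\frac{\sum_m\bar\mu_m(c_m)-\mu(c)}{r_N}\ge-\sum_QD_N(Q;\mathbf K(y_Q))+\sum_mZ_m(u_m). \tag{EC.5}
$$

*The remainders.* Decompose
$$
u_m=\mathbb I_Ec_m+\sum_Q\mathbb I_QA_m^Q+\sum_Q\mathbb I_{Q\setminus Q^\circ}(1-\chi_Q)(c_m-A_m^Q).
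$$
By item 2 and Lemma EC.1(b), the first term contributes at most $C\delta^{1/3}$ to $\limsup_N|Z_m(u_m)|$.

The second term contributes zero, because each $A_m^Q$ is a linear combination of $c$ and affine functions.

In the third term, $(1-\chi_Q)(c_m-A_m^Q)$ is $C$-Lipschitz and bounded by $s$ on $Q$. By item 3 and Lemma EC.1(a), this term contributes at most
$$
C\sum_Q|Q|^{1/d}\mu(Q\setminus Q^\circ)^{1-1/d}\le C\delta^{2/3}\sum_Qq(y_Q)^{1-1/d}|Q|\le C\delta^{2/3}.
$$

Combining these bounds with (3) and (EC.3)–(EC.5) gives
$$
v\ge\sum_mb_m^\top\mu(\nabla f_m)-\int h-C\delta^{1/3}\ge V(\lambda+\theta\mathbf 1)-C\delta^{1/3}.
$$
The last inequality uses $f\in\mathcal F(\lambda+\theta\mathbf 1)$. Letting $\delta\downarrow0$ contradicts $v<V(\lambda+\theta\mathbf 1)$, which proves (ii). ∎

## EC.3. Proof of Proposition 4

*Small random shifts.* Let $(w_i,\Delta_i)$, $i\le k$, be i.i.d. functions of covariates, with $k\ge N$, $0\le w_i\le C$, and $\|\Delta_i\|\le Cr_N$. Let $Y_i^0\sim\mu$ be i.i.d. and independent of the covariates. We claim that, on an enlarged probability space, there are i.i.d. points $Y_i\sim\mu$, also independent of the covariates, such that
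$$
\sup_{g\in\mathcal G}\Big|\frac1k\sum_{i=1}^kw_i\big(g(Y_i^0+\Delta_i)-g(Y_i)\big)-\mathbb E[w_1\Delta_1]^\top\mu(\nabla g)\Big|=o_P(r_N). \tag{EC.6}
$$

Continuity of translations in $L^1$ gives
$$
\epsilon_N:=\sup_{\|v\|\le Cr_N}\|q(\cdot-v)-q\|_{L^1}\to0.
$$
Given the $i$th covariate, maximally couple $Y_i^0+\Delta_i$ with a point $Y_i$ of conditional law $\mu$. Do this independently over $i$. The two points differ with probability at most $\epsilon_N$.

Only indices at which they differ contribute to the sum in (EC.6). Applying Lemma EC.1(b) to each of the two points, we find that the centered part of the average is $O_P(k^{-1/d}\epsilon_N^{1/3})$, uniformly over $\mathcal G$. Its mean is
$$
\mathbb E\Big[w_1\Delta_1^\top\int_0^1\!\!\int\nabla g(y)\,q(y-s\Delta_1)\,dy\,ds\Big]=\mathbb E[w_1\Delta_1]^\top\mu(\nabla g)+O(r_N\epsilon_N).
$$
This proves (EC.6).

*The nonparametric center.* Given their number, the observations in the window are i.i.d. Extend them to an infinite i.i.d. sequence. Their number is $N+O_P(\sqrt N)$, and $|g(y)|\le1+\|y\|$ for $g\in\mathcal G$. Hence, uniformly over $\mathcal G$,
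$$
\hat\mu_1(g)=\frac1N\sum_{i=1}^Nw_i\,g(Y_i^0+\Delta_i)+O_P(N^{-1/2}).
$$
Here $Y_i^0=\varphi(x)+\eta_i$ and $\Delta_i=\varphi(x_i)-\varphi(x)$. The weight $w_i$ is $\mathsf K_n(x_i)$ divided by its conditional mean on the window. By (EC.6) and condition (b), uniformly over $\mathcal G$,
$$
\hat\mu_1(g)=\frac1N\sum_{i=1}^Nw_i\,g(Y_i)+r_N\,b_1^\top\mu(\nabla g)+o_P(r_N).
$$
By condition (a), we can couple $w_i$ with a copy $\omega_{1i}$ of $\mathsf K(T)/\mathbb E\mathsf K(T)$, independently of $Y_i$, so that $\mathbb E|w_i-\omega_{1i}|\to0$. Both weights have mean one. The average $N^{-1}\sum_i(w_i-\omega_{1i})g(Y_i)$ is therefore centered, and Lemma EC.1(b) shows that it is uniformly $o_P(r_N)$. This proves (3) for $m=1$.

*The parametric center.* By condition (c), $\hat\mu_2$ is within $o_P(r_N)$ in $\mathcal W$ of the empirical distribution of the $n$ points
$$
\varphi(x)+\eta_i+\zeta(x_i)-\zeta(x).
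$$
Apply (EC.6) with $k=n$, $w_i=1$, and $\Delta_i=\zeta(x_i)-\zeta(x)$. By Lemma EC.1(b), the empirical distribution of the resulting $n$ points with law $\mu$ is within $O_P(n^{-1/d})$ of $\mu$. This is $o_P(r_N)$ because $N/n\to0$. Hence (3) holds for $m=2$ with $\bar\mu_2=\mu$. ∎
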